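\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of Last-iterate Convergence in\\
Regularized Graphon Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphon mean field games (GMFG) describe large populations of heterogeneous
agents. For mirror descent in regularized monotone GMFG, Dong, Wang and Yu
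stated last-iterate rates of $T^{-1}$ under full information, $T^{-1/4}$ in
tabular games with bandit feedback, and $T^{-1/5}$ in linear games. We derive
all three rates from two short lemmas, using only textbook inequalities. The
analysis needs the gradient estimate to be bounded and to have a small Bellman
residual on average. It never needs an accurate value estimate. The original
statements fail as printed, as we show by examples, so we prove corrected ones,
with the same update and metric but amended step sizes and estimators. Both
bandit rates then improve to $\widetilde O(T^{-1/2})$ in the number of episodes.
\end{abstract}

\section{Introduction}

Markets, epidemics and robot swarms involve too many participants to follow
one at a time. Mean field games (MFG) \cite{huang,lasry} replace the
participants by their distribution, and graphon mean field games
\cite{parise,cui} let each participant weigh the others differently. When the
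costs are monotone and regularized by entropy, mirror descent is a natural way
for such a population to learn its equilibrium.

Zhang et al.\ \cite{zhang} bounded the error of the averaged policy. Dong, Wang
and Yu \cite{dong} turned to the policy actually played and gave rates in three
settings. Most of their argument goes into showing that an estimated value
function is close to the true one. It uses a tracking lemma for V-learning, two
concentration lemmas for implicit exploration, two lemmas on step-size
products, a uniform confidence bound for regression, and an elliptical potential
argument. This leads us to ask:
\begin{center}
\emph{Does last-iterate convergence require accurate value estimates at all?}
\end{center}

In this work we show that it does not. Up to a second-order term, one step of
mirror descent changes the distance to equilibrium by an affine function of the
gradient estimate. Thus only the range and the mean of the estimate matter, and
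every tool listed above can be dropped. Lemma~\ref{lem:step} analyzes one step
and gives the rate $O(T^{-1})$ under full information. Lemma~\ref{lem:noise}
handles the noise. Each bandit result is then a computation of one bias. From
on-policy trajectories alone, with no exploration assumption, we obtain
$O(T^{-1/2})$ in tabular games and $\widetilde O(T^{-1/2})$ in linear games.

The theorems of \cite{dong} cannot be proved word for word. They allow games
with several equilibria, their full information bound fails for every step-size
sequence when the regularization is small, and their bandit bounds depend too
weakly on the number of states for any learner. Remark~\ref{rem:compare} lists
our amendments, and Appendix~\ref{app:examples} gives the counterexamples. The
convergence proofs do not use that appendix.

\section{Related Works}

\paragraph{Mean Field Game (MFG)}
P\'erolat et al.\ \cite{perolat} proved that continuous-time mirror descent
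converges in strictly monotone MFG. Isobe et al.\ \cite{isobe} obtained an
exponential rate for the regularized discrete-time method, assuming finitely
many states, Lipschitz costs and exact values. Recent model-based methods treat
the equilibrium as a variational inequality over state-action measures
\cite{aydin,bayraktar,guillou}, and we use this formulation too. These results
do not cover bandit feedback.

\paragraph{Graphon Mean Field Game (GMFG)}
The convergence metric and the way monotonicity enters come from \cite{zhang}.
The closest work is \cite{dong}, and we know of no other proof of its bandit
rates. Under full information we reach the same recursion as \cite{dong} by a
shorter computation, which also controls the term $\lambda\log\pi_t$ omitted
from its H\"older step. The larger simplification is in the bandit settings.

\paragraph{Policy Optimization with a Single Agent}
Several ingredients are borrowed. Comparing policies through Bellman residuals
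is standard in optimistic policy optimization \cite{cai,shani}. Lan \cite{lan}
showed the benefit of separating the bias of a value estimate from its total
error. Fresh on-policy batches, one per step, appear in Liu et al.\ \cite{liu},
together with confidence bonuses that we do not need. Optimistic values on
unexplored pairs go back to R-max \cite{rmax}; see \cite{strehl,moulin} for
linear models. Leave-one-out bounds on leverage are classical \cite{forster}.
The recursion on moment generating functions in Lemma~\ref{lem:noise} follows
Harvey et al.\ \cite{harvey}.

\section{Preliminary}

Agents are indexed by a probability space $(\mathcal I,\nu)$. They share a
compact state space $\mathcal S$, a set of $A\ge2$ actions, a horizon $H$, an
initial distribution, and transition kernels $P_h(\cdot\mid s,a)$. Under a
Markov policy profile $\pi=(\pi_h^\alpha)$, let $\rho_h^\alpha$ be the law of the
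state-action pair of agent $\alpha$ at step $h$, and let $\mu_h^\alpha$ be its
state marginal. Given graphons $W_h$, a flow $\mu$ determines aggregates and costs
\[
z_h^\alpha(\mu)=\int_{\mathcal I}W_h(\alpha,\beta)\,\mu_h^\beta\,d\nu(\beta),
\qquad
C(\mu)_h^\alpha(s,a)=c_h\big(s,a,z_h^\alpha(\mu)\big)\in[0,1].
\]
Each agent observes its aggregate. For a family $f=(f_h^\alpha)$ of functions of
$(s,a)$, write
\[
\ip{\rho}{f}=\int_{\mathcal I}\sum_{h=1}^H\int f_h^\alpha\,d\rho_h^\alpha\,d\nu(\alpha).
\]
Fix $\lambda>0$ and put $\ell=\log(A\pi)$. The regularized cost against a flow
$\tilde\mu$ is
\[
J^{\lambda,\alpha}(\pi^\alpha,\tilde\mu)
=\sum_{h=1}^H\int\big(C(\tilde\mu)_h^\alpha+\lambda\ell_h^\alpha\big)\,d\rho_h^\alpha .
\]
The factor $A$ in $\ell$ shifts values by constants, which changes neither the
equilibria nor the update below. It ensures that
$\sum_a\pi(a\mid s)\ell(s,a)\in[0,\log A]$.

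\begin{defn}[Nash equilibrium]
A profile $\pi^*$, with induced $\rho^*$ and $\mu^*$, is a Nash equilibrium if
$\pi^{*,\alpha}$ minimizes $J^{\lambda,\alpha}(\cdot,\mu^*)$ for almost every $\alpha$.
\end{defn}

An equilibrium exists when $\mathcal I=[0,1]$, the costs and graphons are
continuous, and the kernels are weakly continuous \cite[Theorem 4.4]{zhang}. We
fix one and make no further use of continuity. Throughout we assume the
monotonicity condition of \cite{dong,zhang}, needed only after summing over $h$.

\begin{asmp}[Weakly monotone condition]\label{asmp:mono}
Any two profiles satisfy $\ip{\rho-\tilde\rho}{C(\mu)-C(\tilde\mu)}\ge0$.
\end{asmp}

Profiles and samples are taken to be jointly measurable in the agent and the
randomness. No independence between agents is needed. We use the constants
\[
b=1+\lambda\log A,\qquad B=Hb,\qquad
K=HB^2/\lambda^2=H^3(\lambda^{-1}+\log A)^2 .
\]
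Since $B/\lambda\ge\log A>1/2$, they satisfy
\begin{equation}\label{eq:const}
H\log A\le HB/\lambda\le2K .
\end{equation}

\section{Algorithm}

Algorithm~\ref{alg} is the mirror descent scheme of \cite{dong} in closed form.
The profile $\pi_t$ of round $t$ determines $\rho_t$, $\mu_t$, $\ell_t$ and
$C_t=C(\mu_t)$. From now on we usually omit $\alpha$.

\begin{algorithm}[ht]
Let $\pi_1$ be uniform\;
\For{$t=1,2,\ldots$}{
Play $\pi_t$ and form gradient estimates $\hat g_{t,h}$ for $h=H,\ldots,1$\;
For all $h,s$, set $\pi_{t+1,h}(a\mid s)\propto
\pi_{t,h}(a\mid s)\exp\big(-\eta_t(\hat g_{t,h}+\lambda\ell_{t,h})(s,a)\big)$\;
}
\caption{Mirror descent for $\lambda$-regularized GMFG}\label{alg}
\end{algorithm}

In round $t$, any bounded family $g$ has state values $V$ and Bellman targets $q$,
given by $V_{H+1}=0$ and
\begin{equation}\label{eq:Vq}
V_h(s)=\sum_a\pi_{t,h}(a\mid s)\,(g_h+\lambda\ell_{t,h})(s,a),
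\qquad q_h=C_{t,h}+P_hV_{h+1}.
\end{equation}
We call $g-q$ its Bellman residual. Unless another family is named, $V$ and $q$
refer to $g=\hat g_t$.

\paragraph{GMFG with full information feedback}
Set $\hat g_{t,h}=q_h$ for $h=H,\ldots,1$. The result is the regularized
action-value function $Q_t$ of $\pi_t$ against $\mu_t$. By backward induction,
$0\le Q_t\le B$.

\paragraph{Tabular GMFG with bandit feedback}
Let $S=|\mathcal S|$ be finite. We treat two feedback models.

\emph{(a) Trajectories.} The agent sees only its own episodes, as described in
\cite{dong}. In round $t$ it plays $H$ batches of $n_t$ independent episodes.
From episode $i$ of batch $h$ it keeps the pair $x_i=(s_i,a_i)$ at step $h$, the
cost, and the next state $s_i'$. For $h=H,\ldots,1$ it computes
\begin{equation}\label{eq:y}
y_i=C_{t,h}(x_i)+V_{h+1}(s_i').
\end{equation}
Then $\hat g_{t,h}(x)$ is the average of the $y_i$ with $x_i=x$, or $0$ if there
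are none. Again $\hat g_t$ and $q$ lie in $[0,B]$.

\emph{(b) One sample per state.} The proofs in \cite{dong} treat every state as
sampled and updated in every round. In that model, independently for each
$(h,s)$, the agent draws $a\sim\pi_{t,h}(\cdot\mid s)$ and sees its cost and a
next state $s'$. With $\hat V_{H+1}=0$ and $y=C_{t,h}(s,a)+\hat V_{h+1}(s')$, it sets
\[
\hat V_h(s)=y+\lambda\sum_{a'}\pi_{t,h}(a'\mid s)\ell_{t,h}(s,a'),
\qquad
\hat g_{t,h}(s,a')=\frac{\mathbb I\{a'=a\}\,y}{\pi_{t,h}(a'\mid s)+\gamma_t}
\in[0,B/\gamma_t].
\]
This is the implicit exploration estimator \cite{neu} used in \cite{dong}, except
that $\hat V$ is one sampled regularized return instead of a running average.

\paragraph{Linear GMFG with bandit feedback}
Here $\mathcal S$ may be infinite.

\begin{defn}[Linear GMFG]
There is a known map $\phi(s,a,z)\in\mathbb R^d$ such that, for all $h$, $z$ and
bounded measurable $f$, we have
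$c_h(\cdot,\cdot,z)+P_hf=\phi(\cdot,\cdot,z)^\top w$ for some $w\in\mathbb R^d$.
\end{defn}

The agent collects trajectories and computes \eqref{eq:y} as in (a). Write
$\phi(x)$ for the feature at the current aggregate. Call $x$ \emph{covered} if
$\phi(x)=\sum_iu_i\phi(x_i)$ for some $u$ with $\|u\|_2\le\kappa_t$. For the
shortest such $u$, the sum $\sum_iu_iy_i$ is the least squares prediction at $x$.
With $M_h=3b(H-h+1)$, set
\[
\hat g_{t,h}(x)=
\begin{cases}
1+\sum_iu_iy_i\ \text{ clipped to }[0,M_h],& x\text{ covered},\\
0,&\text{otherwise}.
\end{cases}
\]
The added $1$ keeps the prediction away from the clipping threshold.

\section{Convergence analysis}

We state the results and outline the proofs. The full proofs are in
Appendices~\ref{app:full}--\ref{app:linear}.

\paragraph{Convergence metric}
As in \cite{dong,zhang}, we measure the error by
\[
D_t=D(\pi_t)=\int_{\mathcal I}\sum_{h=1}^H\EE_{s\sim\mu_h^{*,\alpha}}
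\KL\big(\pi_h^{*,\alpha}(\cdot\mid s),\pi_{t,h}^\alpha(\cdot\mid s)\big)\,d\nu(\alpha)
=\ip{\rho^*}{\ell^*-\ell_t}.
\]
For $\delta\in(0,1)$, put $L=2+\log(1/\delta)$.

\paragraph{GMFG with full information feedback}
Exact values give the rate $O(1/t)$.

\begin{thm}\label{thm:full}
Let $\eta_t=\frac{2}{\lambda(t+1)}$. Then $D(\pi_{t+1})\le\frac{2K}{t+1}$. If the
action values are bounded by $H$ in absolute value, as is taken in \cite{dong},
then also $D(\pi_{t+1})\le\frac{8H^3}{\lambda^2(t+1)}$.
\end{thm}

The metric is affine in $\ell_t$, so we take logarithms in the update and
integrate against $\rho^*$. For any estimates with values in $[0,B]$, this gives
\begin{equation}\label{eq:outline}
D_{t+1}\le(1-\lambda\eta_t)D_t+\eta_t\ip{\rho^*-\rho_t}{\hat g_t-q}
+\tfrac12\eta_t^2HB^2 .
\end{equation}
Under full information the residual vanishes and the recursion telescopes.

\paragraph{Tabular GMFG with bandit feedback}
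The two feedback models give the following bounds.

\begin{thm}\label{thm:tab}
\textup{(a)} With trajectories, take $\eta_t=\frac4{\lambda(t+3)}$ and
$n_t=SA(t+3)$. For each $T$, with probability at least $1-\delta$, the profile
$\pi$ played in episode $T$ satisfies
\[
D(\pi)\le18KL\sqrt{HSA/T}.
\]
\textup{(b)} With one sample per state, take $\eta_t=\lambda^{-1}t^{-3/4}$ and
$\gamma_t=t^{-1/4}$. For each $t$, with probability at least $1-\delta$,
\[
D(\pi_t)\le3\,(K+AHB/\lambda)\,L\,t^{-1/4}.
\]
\end{thm}

The noise in \eqref{eq:outline} has size $O(\eta_t\sqrt{D_t})$, and the
contraction absorbs it. So only the mean residual matters. In (a), this mean is
zero at a visited pair, even after a single visit. At an unvisited pair the
residual is nonpositive, so it is charged only under $\rho_t$. The unvisited
pairs have expected $\rho_{t,h}$-mass at most $SA/n_t$.

\paragraph{Linear GMFG with bandit feedback}
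With features, the dimension $d$ takes the place of $SA$.

\begin{thm}\label{thm:lin}
Take $\eta_t=\frac4{\lambda(t+3)}$, $\kappa_t^2=\frac2{9B^2\log(t+3)}$ and
$n_t=\lceil2d(t+3)/\kappa_t^2\rceil$. For each $T$, with probability at least
$1-\delta$, the profile $\pi$ played in episode $T$ satisfies
\[
D(\pi)\le150\,KBL\sqrt{10Hd\log(T+3)/T}.
\]
\end{thm}

The argument is that of Theorem~\ref{thm:tab}(a), with covered pairs in place of
visited pairs.

\begin{rem}[Relation to Theorems 5.1--5.3 of \cite{dong}]\label{rem:compare}
We refer to the October 2024 arXiv version. The update and the metric are
unchanged, and every rate is matched or improved. We add no Lipschitz, strict
monotonicity or coverage assumption. The differences are as follows.
\begin{enumerate}
\item Our transitions do not depend on the aggregate. This is a standing
hypothesis of the proposition that \cite{dong} imports from \cite{zhang} for all
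three proofs. It cannot be dropped (Example~\ref{ex:trans}).
\item The printed full information bound is $H^3/(\lambda t)$ with $\eta_t=1/t$.
We scale the steps by $1/\lambda$ and obtain $\lambda^{-2}$ in the bound. Neither
the printed step size nor the printed power of $\lambda$ can be kept
(Example~\ref{ex:step}).
\item With trajectories, no learner attains the printed logarithmic dependence on
$S$, or the printed linear bound for arbitrary costs (Example~\ref{ex:states}).
Hence Theorem~\ref{thm:tab}(a) has a factor $\sqrt S$, and our linear model has
linear costs, as in the introduction of \cite{dong}. With one sample per state,
Theorem~\ref{thm:tab}(b) is free of $S$ and needs no linearity.
\item We replace the bandit estimators. The printed tabular value estimate omits
the entropy and is constant on visited states, because of a maximum with $H+1-h$.
We make no claim about other repairs of it. Our bandit prefactors are polynomial
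but differ from the printed ones; in particular, some powers of $H$ are higher.
\end{enumerate}
\end{rem}

\section{Conclusion}

Last-iterate convergence of mirror descent in regularized monotone GMFG follows
from a one-step inequality and a bound on the mean Bellman residual. This proves
corrected forms of the three theorems of \cite{dong} without any theory of value
estimation, and it improves both bandit rates to $\widetilde O(T^{-1/2})$.

\appendix

\section{Proof of Theorem \ref{thm:full}}\label{app:full}

We use Hoeffding's lemma: if $X$ lies in an interval of length $R$, then
$\log\EE e^{\theta X}\le\theta\,\EE X+\theta^2R^2/8$ for all real $\theta$. Let
$\osc f$ be the supremum over $\alpha,h,s$ of $\max_af-\min_af$. Define the
following affine function of $g$:
\[
\Gamma_t(g)=\int_{\mathcal I}\sum_{h=1}^H\EE_{s\sim\mu_h^*}
\sum_a(\pi_h^*-\pi_{t,h})(a\mid s)\,(g_h+\lambda\ell_{t,h})(s,a)\,d\nu .
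\]

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The residual of $Q_t$ is zero. Lemma~\ref{lem:step} below, with $B_t=B$, gives
$D_{t+1}\le\frac{t-1}{t+1}D_t+\frac{2K}{(t+1)^2}$. Hence
$t(t+1)D_{t+1}\le(t-1)tD_t+2K$, and summing gives $t(t+1)D_{t+1}\le2Kt$. For the
second bound take $B_t=2H$.
\end{proof}

\begin{lem}\label{lem:step}
Suppose $0<\lambda\eta_t\le1$ and $\osc\hat g_t\le B_t$ for all $t$, where $B_t$
is deterministic and nondecreasing. Then $\osc(\hat g_t+\lambda\ell_t)\le2B_t$, and
\begin{align}
D_{t+1}&\le D_t+\eta_t\Gamma_t(\hat g_t)+\tfrac12\eta_t^2HB_t^2,\label{eq:step}\\
\Gamma_t(g)&\le-\lambda D_t+\ip{\rho^*-\rho_t}{g-q}
\quad\text{for every bounded $g$ with targets $q$.}\label{eq:drift}
\end{align}
\end{lem}

\begin{proof}
Up to a term independent of the action, $\lambda\ell_{t+1}$ is the convex
combination $(1-\lambda\eta_t)\lambda\ell_t+\lambda\eta_t(-\hat g_t)$. Since
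$\ell_1=0$, induction gives $\osc(\lambda\ell_t)\le B_t$, and the first claim
follows.

Given $g$, let $G=g+\lambda\ell_t-V$, with $V$ from \eqref{eq:Vq}. At every state
$G$ has mean zero under $\pi_t$, so
$\Gamma_t(g)=\ip{\rho^*}{G}=\ip{\rho^*-\rho_t}{G}$. For $g=\hat g_t$, the update
and Hoeffding's lemma give
\[
\ell_t-\ell_{t+1}=\eta_tG+\log\EE_{a\sim\pi_t}e^{-\eta_tG}
\le\eta_tG+\tfrac12\eta_t^2B_t^2 .
\]
Integrating against $\rho^*$ proves \eqref{eq:step}.

For \eqref{eq:drift}, write
$G_h=(C_{t,h}+\lambda\ell_{t,h})+(g_h-q_h)+(P_hV_{h+1}-V_h)$. Under every policy
the last term telescopes to $-\EE V_1(s_1)$, so it vanishes against
$\rho^*-\rho_t$. For the first term, Assumption~\ref{asmp:mono} and then the
optimality of $\pi^*$ give
\begin{align*}
\ip{\rho^*-\rho_t}{C_t+\lambda\ell_t}
&\le\ip{\rho^*-\rho_t}{C(\mu^*)+\lambda\ell_t}\\
&=\ip{\rho^*}{C(\mu^*)+\lambda\ell^*}-\ip{\rho_t}{C(\mu^*)+\lambda\ell_t}-\lambda D_t
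\le-\lambda D_t.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:tab}}\label{app:tab}

Let $\EE_t$ denote expectation given everything before round $t$. By
Lemma~\ref{lem:noise} below, it suffices to bound $\EE_t\Gamma_t(\hat g_t)$.

\begin{proof}[Proof of Theorem~\ref{thm:tab}]
(a) Fix $\alpha,h$, and condition on the past and on $V_{h+1}$. This function is
built from batches $h+1,\ldots,H$, so it is independent of batch $h$. Given also
the pairs $x_i$, each $y_i$ has mean $q_h(x_i)$. Thus $\hat g_{t,h}-q_h$ has mean
zero at visited pairs and lies in $[-B,0]$ at the others. Since $p(1-p)^n\le1/n$
on $[0,1]$,
\[
\EE_t\sum_x(\rho_h^*-\rho_{t,h})(x)\,(\hat g_{t,h}-q_h)(x)
\le B\sum_x\rho_{t,h}(x)\big(1-\rho_{t,h}(x)\big)^{n_t}\le\frac B{t+3}.
\]
By \eqref{eq:drift} and \eqref{eq:const}, Lemma~\ref{lem:noise} applies with
$B_t=B$, $\epsilon_t=HB/(t+3)$ and $r_t=6K/(t+3)$. If episode $T$ lies in round
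$t$, then $T\le Htn_t\le HSA(t+3)^2$, which gives the claim.

(b) By backward induction, $\EE_t\hat V_h$ is the regularized value function of
$\pi_t$. Hence $\EE_t\hat g_t=Q_t-e$, where $e=\gamma_tQ_t/(\pi_t+\gamma_t)$
satisfies $e\ge0$ and $\pi_te\le\gamma_tB$. As $\Gamma_t$ is affine,
\eqref{eq:drift} applied to $Q_t$ gives
\[
\EE_t\Gamma_t(\hat g_t)\le\Gamma_t(Q_t)+\gamma_tAHB\le-\lambda D_t+\gamma_tAHB .
\]
Apply Lemma~\ref{lem:noise} with $B_t=B/\gamma_t$ and
$r_t=(K+AHB/\lambda)t^{-1/4}$, noting that
$r_t/r_{t+1}\le1+\frac1{4t}\le1+\lambda\eta_t/4$.
\end{proof}

\begin{lem}\label{lem:noise}
In the setting of Lemma~\ref{lem:step}, suppose that
$\EE_t\Gamma_t(\hat g_t)\le-\lambda D_t+\epsilon_t$ for deterministic
$\epsilon_t\ge0$. Let the numbers $r_t$ satisfy
\[
r_1\ge K,\qquad \lambda r_t\ge\eta_tHB_t^2+\epsilon_t,\qquad
r_t\le(1+\lambda\eta_t/4)\,r_{t+1}.
\]
Then $\PP(D_t>3Lr_t)\le\delta$ for every $t$.
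\end{lem}

\begin{proof}
Pinsker's inequality bounds total variation by $\sqrt{\KL/2}$. So at each state,
the sum over actions in $\Gamma_t(\hat g_t)$ is at most $B_t\sqrt{2\KL}$ in
absolute value. By Cauchy--Schwarz, $|\Gamma_t(\hat g_t)|\le B_t\sqrt{2HD_t}$.

Put $\theta_t=1/(3r_t)$ and $\omega=\lambda\eta_t\le1$. The hypotheses give
$\theta_{t+1}\le(1+\omega/4)\theta_t$ and
$\theta_{t+1}(\eta_t^2HB_t^2+\eta_t\epsilon_t)\le\theta_{t+1}\omega r_t\le\omega/2$.
By \eqref{eq:step} and Hoeffding's lemma,
\begin{align*}
\log\EE_te^{\theta_{t+1}D_{t+1}}
&\le\theta_{t+1}\big(1-\omega+\theta_{t+1}\eta_t^2HB_t^2\big)D_t
+\theta_{t+1}\big(\eta_t\epsilon_t+\tfrac12\eta_t^2HB_t^2\big)\\
&\le(1-\omega/2)\,\theta_{t+1}D_t+\omega/2
\ \le\ (1-\omega/4)\,\theta_tD_t+\omega/2 .
\end{align*}
By Jensen's inequality, $m_t=\log\EE e^{\theta_tD_t}$ satisfies
$m_{t+1}\le(1-\omega/4)m_t+\omega/2$. Also $m_1\le2$, since
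$D_1\le H\log A\le2K$. Hence $m_t\le2$ for all $t$, and Markov's inequality gives
$\PP(\theta_tD_t>L)\le e^{2-L}=\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lin}}\label{app:linear}

\begin{proof}
Fix $\alpha,h$ and put $\tau=t+3$. Condition on the past, on $V_{h+1}$ and on the
pairs $x_i$. The $y_i$ are then independent with means $q_h(x_i)$. Both $y_i$ and
$q_h$ lie in $[0,M_{h+1}+b]\subseteq[0,M_h-2]$, and $M_h\le3B$.

At a covered $x$, linearity of $q_h$ gives $\sum_iu_iy_i=q_h(x)+\xi$, where
$\xi=\sum_iu_i(y_i-q_h(x_i))$ has mean zero. By Hoeffding's inequality,
$\PP(|\xi|>v)\le2\exp(-2v^2/(9B^2\kappa_t^2))=2\tau^{-v^2}$. Since
$1+q_h(x)\in[1,M_h-1]$, clipping moves the estimate by at most $(|\xi|-1)_+$,
whose mean is at most $\int_1^\infty2\tau^{-v}\,dv\le2/\tau$.

So the mean of $\hat g_{t,h}-q_h-1$ lies in $[-2/\tau,2/\tau]$ at covered pairs,
and in $[-3B,0]$ at the others. The latter have expected $\rho_{t,h}$-mass at most
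$1/\tau$, by Lemma~\ref{lem:cover} below. Constants vanish against
$\rho^*-\rho_t$, so
\[
\EE_t\ip{\rho^*-\rho_t}{\hat g_t-q}\le H(4+3B)/\tau\le7HB/\tau .
\]
By \eqref{eq:drift} and \eqref{eq:const}, Lemma~\ref{lem:noise} applies with
$B_t=3B$ and $r_t=50K/\tau$. If episode $T$ lies in round $t$, then
$t\le T\le Htn_t\le10HB^2d\,\tau^2\log(T+3)$, which gives the claim.
\end{proof}

\begin{lem}\label{lem:cover}
Let $x_0,\ldots,x_n$ be i.i.d.\ and let $0<\kappa\le1$. The probability that
$x_1,\ldots,x_n$ do not cover $x_0$ at threshold $\kappa$ is at most
$2d/(n\kappa^2)$.
\end{lem}

\begin{proof}
Let $\Phi$ have rows $\phi(x_0)^\top,\ldots,\phi(x_n)^\top$, let $\Pi$ be the
orthogonal projector onto its column space, and put $p=\Pi_{00}$. Suppose
$p\le\kappa^2/2$, and let $u_i=\Pi_{0i}/(1-p)$ for $i\ge1$. From $\Pi\Phi=\Phi$ we
get $\phi(x_0)=\sum_{i\ge1}u_i\phi(x_i)$, and from $\Pi^2=\Pi$ we get
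$\|u\|_2^2=p/(1-p)\le\kappa^2$. So $x_0$ is covered. By symmetry,
$\EE p=\EE\operatorname{tr}\Pi/(n+1)\le d/n$, and Markov's inequality finishes the
proof.
\end{proof}

\section{Counterexamples for Remark \ref{rem:compare}}\label{app:examples}

In all examples $W_h\equiv1$ and the actions are $\{0,1\}$. Write
$\sigma(x)=1/(1+e^{-x})$.

\begin{exm}[Transitions that depend on the aggregate]\label{ex:trans}
Let $H=3$ and $\mathcal S=\{0,1\}$, with a fixed initial state. The first action
$a$ leads to state $a$. At step $2$, state $s$ leads to state $1$ with probability
$1-z_2(s)$. The only cost is $c_3(s,a,z)=s$, so the monotonicity condition is
trivial. If a fraction $p$ of the agents first plays $1$, the regularized best
response does so with probability $\sigma((2p-1)/\lambda)$. For $\lambda<1/2$ this
map has three fixed points. The equilibrium is therefore not unique, and no
sequence converges to all three.
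\end{exm}

\begin{exm}[Step sizes and the power of $\lambda$]\label{ex:step}
Take $H=1$, one state, costs $0$ and $1$, and $\lambda<1/2$. With $\eta_t=1/t$, the
error in the log-odds after $t$ steps is $\lambda^{-1}\prod_{k\le t}(1-\lambda/k)$.
Hence $D_{t+1}=\Theta(t^{-2\lambda})$, which is not $O(1/t)$.

We next show that no steps $\eta_t\ge0$ give $O(H^3/(\lambda t))$ uniformly in
$\lambda$. Let $H=2$, $\mathcal S=\{1,2\}\times\{0,1\}$, and let $\lambda\le1/4$ be
small. Agents start uniformly at $(1,0)$ or $(2,0)$, and action $a$ leads from
$(i,0)$ to $(i,a)$. With $v_i=2z_2(i,1)-\sigma(1)$ and $Rv=(-v_2,v_1)$, set
\[
c_1=0,\qquad c_2((i,j),a,z)=\tfrac12+j\big(\tfrac18(Rv)_i-\lambda\big).
\]
These costs lie in $[0,1]$ and are monotone because $R$ is skew-symmetric. Let
$1+y_i$ be the log-odds of action $1$ at $(i,0)$ at step $1$. Then
$v_i=\sigma(1+y_i)-\sigma(1)$, the equilibrium is $y=0$, and one update reads
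\[
y^+=y-\eta w,\qquad w=\lambda y+Rv/8 .
\]
As a function of $y$, the metric $D$ is convex, does not depend on $\lambda$, and
has gradient $v/2$. Below, the $k_j$ are positive absolute constants.

If $|y|\ge1$, then $y\cdot v\ge k_1|y|$ and $|w|\le|y|$. So
$|y^+|\ge|\det(y,w)|/|w|=(y\cdot v)/(8|w|)\ge k_1/8$. Consequently $D(y^+)\ge k_0$
unless both $y$ and $y^+$ lie in the unit disc. On that disc $D$ is strongly
convex, and $|w|\ge k_2|y|$ for small $\lambda$. As
$v\cdot w=\lambda\,v\cdot y\le\lambda|y|^2$, in this remaining case
\[
D(y^+)\ge D(y)-\lambda\eta|y|^2+k_3\eta^2|y|^2\ge D(y)-k_4\lambda^2 .
\]
Taking $k_0\le D_1$, we get $D_{t+1}\ge k_0-k_4\lambda^2t$. At
$t=\lfloor k_0/(2k_4\lambda^2)\rfloor$ this is at least $k_0/2$, whereas
$H^3/(\lambda t)=O(\lambda)$.
\end{exm}

\begin{exm}[Dependence on the number of states]\label{ex:states}
Let $H=\lambda=1$, and let the initial state be uniform on $S=2T$ points. Take
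$c_1(s,a,z)=\mathbb I\{a\ne\zeta_s\}$, with independent fair bits $\zeta_s$. The
equilibrium plays $\zeta_s$ with probability $\sigma(1)$. Let $\pi$ be any profile
that the agents compute from $T$ of their own episodes, and put
\[
Z=\int_{\mathcal I}\frac1S\sum_s
\big(\pi^\alpha(1\mid s)-\pi^*(1\mid s)\big)^2\,d\nu(\alpha)\in[0,1].
\]
Each agent has visited at most half of the states, and the other bits are
independent of its observations. Hence
$\EE Z\ge\frac12(\sigma(1)-\frac12)^2>0.02$. Pinsker's inequality gives
$D(\pi)\ge2Z$, so $\PP(D(\pi)>0.02)>0.01$ for some choice of the bits. This game is
tabular and monotone, and its transitions can be taken linear with $d=1$. Yet for
$\delta=0.01$ and $S=2T$, both bandit bounds printed in \cite{dong} tend to zero
as $T\to\infty$.
\end{exm}

\end{document}
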